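\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\title{Log is not enough: large-sample dominance is undecidable}
\author{Claude}
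\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When can $n$ copies of one experiment simulate $n$ copies of another exactly?
For finitely many distributions, strict inequalities between R\'enyi divergences guarantee it for large $n$.
One would like a criterion that also covers ties, and that extends to side information, parametric models and quantum states.
This paper shows that in each of these three settings no such criterion can be checked by an algorithm.
Large-sample dominance is undecidable for pairs of quantum states, for two classical hypotheses with side information, and for finite-outcome models whose probabilities are polynomials in one real parameter.
The data are rational, and the alphabets, degrees and dimensions are bounded.
The problem stays undecidable under the promise that $n+1$ copies of the first experiment simulate $n$ copies of the second for every $n$, so that every additive monotone divergence ranks the first at least as high.
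The sample size at which dominance begins has no computable bound.
For finitely many classical distributions without side information, the same construction shows that the problem contains the solvability of purely exponential Diophantine equations.
\end{abstract}

\section{Introduction}\label{sec:intro}

One experiment dominates another when its outcome can be processed into an outcome of the other without knowledge of the true state~\cite{blackwell}.
Experiments are usually repeated, and repetition changes the comparison: $n$ copies of $\bP$ can dominate $n$ copies of $\bQ$ although one copy does not dominate one copy.
\emph{Dominance in large samples} means that this happens for all large $n$.

For two distributions this order is governed by logarithms.
A generic pair of bounded experiments is ordered in large samples exactly when its R\'enyi divergences are strictly ordered~\cite{mpst}.
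For several distributions, strict inequalities between the multivariate R\'enyi divergences and their limits suffice~\cite{ffht}.
These large-sample theorems are the reason why every additive divergence that respects data processing is a mixture of R\'enyi divergences and their limits~\cite{mpst,log}.

Those theorems are silent when some divergence takes the same value on both experiments.
Such ties matter.
Balsubramani~\cite[Proposition~D.1]{log} gave a three-state pair with a tie for which dominance holds at $n=2$ and fails at every odd $n$.
The same paper notes that the theory is incomplete with side information and for quantum states.
The question behind all of these gaps is which condition on $\bP$ and $\bQ$ is equivalent to dominance in large samples.

This paper shows that, in three basic settings, the answer cannot be a condition that an algorithm checks.
The parity obstruction is the first sign of a general phenomenon: a tie can encode any Diophantine equation.
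From an integer polynomial one can compute two experiments $\bP$ and $\bQ$ such that $\bP$ dominates $\bQ$ in large samples if the polynomial has a zero in nonnegative integers, and at no sample size otherwise (Theorem~\ref{thm:main}).
The experiments can be pairs of density matrices, pairs of distributions with side information, or ordinary statistical models with one real parameter.
The first two are the direct quantum and conditional analogues of the two-distribution problem of~\cite{mpst}.

In every constructed pair, $n+1$ copies of $\bP$ dominate $n$ copies of $\bQ$ for all $n$.
So one extra sample always suffices, and no algorithm can tell whether it is eventually unnecessary.
In particular the obstacle is not an incomplete list of divergences.
Every additive monotone divergence, known or unknown, already ranks $\bP$ at least as high as $\bQ$ (Corollary~\ref{cor:div}).

The proof has two parts.
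The first is algebraic: it is undecidable whether the constant $1$ is a convex combination of products of given polynomials in one variable (Section~\ref{sec:mixture}).
The second builds experiments whose ties force exactly that identity, and which have enough slack elsewhere that the identity is the only obstruction (Section~\ref{sec:ties}).
For finitely many classical distributions without side information the method gives a reduction from exponential Diophantine equations, and it does not give undecidability (Section~\ref{ssec:finite}).

\section{Setup and three classes of experiments}\label{sec:setup}

\subsection{Notation}

Write $\N=\{0,1,2,\dots\}$; sample sizes are at least $1$.
For $m\in\N^k$ write $x^m=\prod_i x_i^{m_i}$ and $|m|=\sum_i m_i$.
A function $\Delta:\N^k\to\Q$ is \emph{solvable} if $\Delta(m)\le 0$ for some $m$, so $F$ has a zero exactly when $F^2$ is solvable.
Hilbert spaces are finite-dimensional, $P_V$ is the orthogonal projection onto a subspace $V$, and a channel is a completely positive trace-preserving map.

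\subsection{The three classes}

Each class has a tensor product, given by independent repetition, and a dominance relation $\succeq$ that is transitive and compatible with that product.

\paragraph{Polynomial models.}
A polynomial model is a finite list $\bP=(p_x)$ of polynomials in $\Q[t]$ that are positive on $[-1,1]$ and sum to $1$.
Here $p_x(t)$ is the probability of outcome $x$ at parameter $t$.
Dominance is the Blackwell order: $\bP\succeq\bQ$ if a stochastic matrix $T$ satisfies $\sum_x T(y|x)p_x(t)=q_y(t)$ for all $y$ and $t$.

\paragraph{Conditional pairs.}
A conditional pair consists of a distribution $p(g)$ of side information and two conditional distributions $\pi_1(x|g),\pi_2(x|g)$, on finite alphabets and with positive rational entries.
It dominates $(q,\pi_1',\pi_2')$ if there are stochastic matrices $T$ and $K$ with
\begin{equation}\label{eq:cond}
\sum_{g,x}p(g)\,\pi_i(x|g)\,T(h|g)\,K(y|x,g,h)=q(h)\,\pi_i'(y|h),\qquad i=1,2.
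\end{equation}
This is the order generated by the two operations of~\cite[Section~13]{log}, which are processing the main system given the side information and processing the side information alone.
Indeed, maps of the form~\eqref{eq:cond} include both operations and are closed under composition.
Each of them is obtained by adjoining $h$ to $g$, processing $x$, and forgetting $g$.

\paragraph{Quantum pairs.}
A quantum pair consists of two density matrices $(\rho,\sigma)$ of the same size, with rational entries and with $\rho$ positive definite.
It dominates $(\rho',\sigma')$ if one channel maps $\rho$ to $\rho'$ and $\sigma$ to $\sigma'$.
When $\rho$ and $\rho'$ are read as thermal states, this is conversion of $\sigma$ into $\sigma'$ by a Gibbs-preserving map.

\section{Background: ties and positivity}\label{sec:bg}

A tie restricts which outcomes a simulation may use.
In the example of~\cite{log}, the maximum of $P_1/\sqrt{P_2P_3}$ over outcomes is the same for both experiments.
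A target outcome attaining that maximum can only be assembled from source outcomes that attain it and have the same ratio $P_2/P_3$.
That ratio then acts as a conserved quantity.
A second kind of tie, the standard equality case of data processing, conserves the whole likelihood ratio.

\begin{lemma}[Conservation of the likelihood ratio]\label{lem:rigid}
Let a stochastic matrix $K$ map $\mu_i$ to $\nu_i$ for $i=1,2$, where all four distributions have finite full support.
Suppose $L=\mu_2/\mu_1$ under $\mu_1$ and $L'=\nu_2/\nu_1$ under $\nu_1$ have the same law.
Then $K(y|x)>0$ implies $L(x)=L'(y)$.
\end{lemma}

\begin{proof}
Under $\mu_1(x)K(y|x)$ one has $\E[L(X)\mid Y]=L'(Y)$, so $\E(L-L')^2=\E L^2-\E L'^2=0$.
\end{proof}

Four classical results are used.
\begin{enumerate}[label=(B\arabic*),leftmargin=*]
\item For every recursively enumerable $S\subset\N$ there is $F\in\Z[m_0,\dots,m_k]$ such that $m_0\in S$ if and only if $F(m_0,\cdot)$ has a zero in $\N^k$~\cite{matiyasevich}.
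\item The first-order theory of the real field is decidable~\cite{tarski}.
\item A polynomial positive on $[0,1]$ has, for all large $N$, strictly positive coefficients in the basis $z^j(1-z)^{N-j}$, $0\le j\le N$~\cite{bernstein}.
\item A polynomial in $w_1,\dots,w_L$ that is positive on $[-1,1]^L$ is a nonnegative combination of products of the functions $1\pm w_i$~\cite{handelman}.
\end{enumerate}

\section{The undecidability theorem}\label{sec:main}

\subsection{Statement}

\begin{theorem}[Large-sample dominance encodes Hilbert's tenth problem]\label{thm:main}
Fix one of the three classes: polynomial models, conditional pairs, or quantum pairs.
There is an algorithm that takes $\Delta\in\Z[m_1,\dots,m_k]$ and returns $\bP,\bQ$ in that class such that:
\begin{enumerate}[label=(\roman*)]
\item $\bP^{\otimes(n+1)}\succeq\bQ^{\otimes n}$ for every $n$;
\item if $\Delta$ is solvable, then $\bP^{\otimes n}\succeq\bQ^{\otimes n}$ for all large $n$;
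\item if $\Delta$ is not solvable, then $\bP^{\otimes n}\succeq\bQ^{\otimes n}$ for no $n$.
\end{enumerate}
The alphabet sizes, degrees and dimensions of $\bP$ and $\bQ$ are bounded in terms of $k$ and $\deg\Delta$.
\end{theorem}

The theorem follows from Theorem~\ref{thm:mixture} and Propositions~\ref{prop:model}, \ref{prop:cond} and~\ref{prop:quantum}.
Appendix~\ref{app:main} assembles the proof and proves the two corollaries below.

\subsection{Consequences}

\begin{corollary}[No effective criterion]\label{cor:undec}
The following hold in each class, even for pairs that satisfy (i) and whose alphabet sizes, degrees and dimensions are below a fixed bound.
\begin{enumerate}[label=(\alph*)]
\item Dominance for all large $n$ and dominance for some $n$ are both complete recursively enumerable problems. In particular they are undecidable.
\item No computable function of $(\bP,\bQ)$ bounds the least $n$ with $\bP^{\otimes n}\succeq\bQ^{\otimes n}$ whenever there is one.
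\item If ZFC is consistent, there is a pair for which dominance fails at every $n$ and ZFC does not prove this.
\end{enumerate}
\end{corollary}

\begin{corollary}[All divergences are ordered]\label{cor:div}
Let $D$ be a $[0,\infty]$-valued function on the class that is additive on products and monotone under $\succeq$.
Then $D(\bP)\ge D(\bQ)$ for every pair produced by Theorem~\ref{thm:main}, whether or not $\Delta$ is solvable.
\end{corollary}

\section{From a Diophantine equation to a mixture identity}\label{sec:mixture}

\subsection{The mixture problem}

An \emph{instance} is a pair $(\cA,\cC)$ of nonempty finite lists of polynomials in $\Q[\theta]$, with $1\in\cA$, in which every polynomial is positive on $[-\frac12,\frac12]$ and equals $1$ at $\theta=0$.
A \emph{word of length $n$} is a product $c\,a_1\cdots a_{n-1}$ with $c\in\cC$ and $a_i\in\cA$.
The instance \emph{resolves at length $n$} if
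\begin{equation}\label{eq:mixture}
1=\sum_w\lambda_w\,w,\qquad\lambda_w\ge 0,
\end{equation}
where $w$ runs over the words of length $n$.
Setting $\theta=0$ shows that the weights sum to $1$.
Since $1\in\cA$, an instance that resolves at length $n$ resolves at every greater length.

\begin{theorem}[The mixture problem is undecidable]\label{thm:mixture}
From $\Delta\in\Z[m_1,\dots,m_k]$ one can compute an instance that resolves at some length if and only if $\Delta$ is solvable.
\end{theorem}

The weights in~\eqref{eq:mixture} are real, so its solutions form a convex set, and integrality of coefficients is not available.
The integers enter as exponents instead.
The weights define a measure on exponent vectors, and a polynomial identity constrains the moments of that measure.
The moments of an unknown solution cannot be written into the instance, but after normalization they lie in a polytope that is known in advance.

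\subsection{The moment polytope}

Let $h_1,\dots,h_M:\N^k\to\Q_{\ge0}$ be linearly independent.
Assume that their real span $\cF$ contains the constant $1$ and a function $\ell$ that vanishes at $0$ and is positive elsewhere.
Let $\Delta$ be a rational combination of the $h_i$.
For $G=\sum_m G_mx^m\in\R[x_1,\dots,x_k]$ put $\langle G,h\rangle=\sum_m G_mh(m)$.
With one more variable $x_0$, write $G+x_0G'\approx 0$ if both $G$ and $G'$ annihilate $\cF$, and write $A\approx B$ for $A-B\approx0$.

Let $y_1,y_2,\dots$ be the vertices of the possibly empty rational polytope
\[
\Pi=\Big\{y\in\cF^*:\ y(h_i)\ge0\text{ for all }i,\quad\textstyle\sum_i y(h_i)=1,\quad y(\Delta)\le0\Big\}.
\]
By linear independence there are $Y^{(i)}\in\Q[x_1,\dots,x_k]$ with $\langle Y^{(i)},h_{i'}\rangle=\delta_{ii'}$.
For a rational $C>0$ define
\begin{equation}\label{eq:cj}
c_0=x_0,\qquad c_j=1-\frac{x_0}{C}\sum_i y_j(h_i)\,Y^{(i)}\quad(j\ge1).
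\end{equation}

\begin{lemma}[Moment encoding]\label{lem:moment}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\sum_{j\ge0}c_jZ_j\approx1$ for some $Z_j\in\R[x_1,\dots,x_k]$ with nonnegative coefficients, then $\Delta$ is solvable.
\item If $\Delta(m)\le0$, then $\lambda_0x^mc_0+\sum_{j\ge1}\lambda_jc_j\approx1$ for some $\lambda_0>0$ and some probability vector $(\lambda_j)_{j\ge1}$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:mixture} proves the lemma and then the theorem.
When $\cF$ consists of the polynomials of bounded degree, $\approx$ is agreement of Taylor expansions at $(1,\dots,1)$.
A substitution turns it into a congruence in one variable, and (B4) upgrades the congruence to an identity.

\subsection{A concrete instance}

Fix $n_0\ge1$, put $x=1+\theta$ and $\lambda=2^{-n_0}$, and take $\cA=(1,x)$ and $\cC=(x,c)$ with $c=(1-\lambda x^{n_0})/(1-\lambda)$.
The identity $1=\lambda x^{n_0}+(1-\lambda)c$ resolves this instance at length $n_0$.
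Any identity~\eqref{eq:mixture} must use $c$, as its constant term in $x$ shows.
The words containing $c$ then contribute a negative leading term of degree at least $n_0$, which only a word $x^j$ with $j\ge n_0$ can cancel.
So the instance resolves exactly at the lengths $n\ge n_0$.
Here the threshold can be read off from the degree of $c$.
In Theorem~\ref{thm:mixture} it has no computable bound.

\section{Ties that force the identity}\label{sec:ties}

Fix an instance $(\cA,\cC)$.

\subsection{One real parameter}\label{ssec:model}

For $t\in[-1,1]$ put
\[
\theta=t-t^3,\qquad s=2-t^2,\qquad\mu=\tfrac12(4+3t+t^2).
\]
Then $|\theta|\le\frac12$, $1\le s\le2$ and $1\le\mu\le4$.
At $t=-1,0,1$ the function $\theta$ vanishes, $s$ takes the values $1,2,1$, and $\mu$ takes the values $1,2,4$.
Regard the members of $\cA$ and $\cC$ as functions of $t$.
For a rational $\eta>0$ put
\[
\epsilon=\eta^4/16,\qquad e=1-\epsilon s,\qquad f=s(1-\eta s-\eta s\mu),
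\]
and let $\cL$ be the list consisting of
\begin{equation}\label{eq:face}
s^2a\ \ (a\in\cA),\qquad s^2\mu c\ \ (c\in\cC),\qquad s^2\mu^2,\qquad s^2\mu^3,
\end{equation}
together with $u$ and $u\mu$ for each $u\in\{1,e,es,f\}$.
Take $1/\eta$ to be the least integer with $1/\eta\ge40$ and $\eta\sum_{l\in\cL}l\le\frac14$ on $[-1,1]$.
With $r=e-\eta\sum_{l\in\cL}l$, define the polynomial models
\[
\bP=\big((\eta l)_{l\in\cL},\ r,\ \epsilon s\big),\qquad
\bQ=\big(e,\ \epsilon f,\ \epsilon\eta s^2,\ \epsilon\eta s^2\mu\big).
\]

\begin{proposition}[Polynomial models]\label{prop:model}
For every $n$, $\bP^{\otimes(n+1)}\succeq\bQ^{\otimes n}$.
Moreover $\bP^{\otimes n}\succeq\bQ^{\otimes n}$ if and only if the instance resolves at length $n$.
\end{proposition}

The proof is in Appendix~\ref{app:classical}.
The parameter values $-1,0,1$ carry a tie of the kind found in~\cite{log}.
It confines the simulation of the target outcome $(\epsilon\eta)^ns^{2n}\mu$ to the source outcomes~\eqref{eq:face}, and it conserves the power of $\mu$.
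Dividing by $s^{2n}\mu$ leaves~\eqref{eq:mixture}.

\subsection{Two hypotheses with side information}\label{ssec:cond}

Side information can be processed only without looking at the main system.
This lets two hypotheses imitate a continuum of them.
Let $\bP=(p_g)$ be any polynomial model, and write $b_{N,j}(z)=\binom Nj z^j(1-z)^{N-j}$.
By (B3), for large $N$,
\[
p_g\big((2z-1)^2\big)=\sum_{j=0}^N B(g|j)\,b_{N,j}(z)
\]
with positive rational $B(g|j)$, and $\sum_gB(g|j)=1$ by linear independence of the $b_{N,j}$.
Under hypothesis $i\in\{1,2\}$, draw $X$ from the binomial law with parameters $N$ and $i/3$, and draw $G$ from $B(\cdot|X)$.
The law of $G$ is $p_g(1/9)$ under both hypotheses, so this defines a conditional pair $\bP^\sharp$.

\begin{proposition}[Conditional pairs]\label{prop:cond}
Let $\bP^\sharp$ and $\bQ^\sharp$ be built with the same $N$.
Then $(\bP^\sharp)^{\otimes n}\succeq(\bQ^\sharp)^{\otimes n}$ if and only if $\bP^{\otimes n}\succeq\bQ^{\otimes n}$.
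If $\bP^{\otimes(n+1)}\succeq\bQ^{\otimes n}$, then $(\bP^\sharp)^{\otimes(n+1)}\succeq(\bQ^\sharp)^{\otimes n}$.
\end{proposition}

The proof is in Appendix~\ref{app:classical}.

\subsection{Two quantum states}\label{ssec:quantum}

The quantum construction uses two ties.
One conserves a classical likelihood ratio.
The other is a tie in the smallest angle between two subspaces, and it forces certain pure states to be sent into a prescribed subspace.

\paragraph{Registers.}
By (B3) there is $N$ such that every $u$ in $\cA$ or $\cC$ has an expansion
\[
u(\theta)=\sum_{j=0}^Np_u(j)\,(1+2\theta)^j(1-2\theta)^{N-j}
\]
with positive rational $p_u(j)$.
Each $p_u$ is a probability vector, since $u(0)=1$.
For a word $w$ let $p_w$ be the convolution of the vectors of its factors.
By linear independence, \eqref{eq:mixture} is equivalent to
\begin{equation}\label{eq:conv}
p_1^{*n}=\sum_w\lambda_w\,p_w .
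\end{equation}
A \emph{register} is a copy of $\mathcal R=\CC^{N+1}\otimes\CC^4$, and the index $j\in\{0,\dots,N\}$ of the first factor is its \emph{level}.
Every positive rational is a sum of four rational squares, so there is a rational unit vector $\psi_u\in\mathcal R$ whose level has law $p_u$.

\paragraph{Labels.}
The set $\cG$ of target labels consists of the members of $\cA$, with \emph{mark} $0$, the members of $\cC$, with mark $1$, and two further copies of the polynomial $1$, with marks $2$ and $3$.
There are six source labels: two \emph{active} labels $0,1$ with marks $0,1$, and four \emph{idle} labels with marks $0,1,2,3$.
Put
\[
V=\CC^6\otimes\mathcal R,\quad B=\spn\{|h\rangle\otimes\psi_1:h=0,1\},\qquad
V'=\CC^{\cG}\otimes\mathcal R,\quad B'=\spn\{|g\rangle\otimes\psi_g:g\in\cG\}.
\]
The \emph{grade} of a standard basis vector of $V^{\otimes n}$ or $V'^{\otimes n}$ is the pair formed by its total level and its total mark.
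On each of these spaces let $\Lambda$ be the diagonal operator $2^{\text{level}}3^{\text{mark}}$, whose eigenvalue determines the grade.

\paragraph{Angles.}
Let $H_0=V\oplus\CC f_0\oplus\CC f_1$ and $H=H_0\oplus\CC f_*$, with $f_0,f_1,f_*$ orthonormal.
Let $H'=V'\oplus V'$, and identify $V'$ with the first summand.
Define
\[
\cK=\spn\{17\,|h\rangle\otimes\psi_1+f_h:h=0,1\},\qquad
\cK'=\{(Av,v):v\in V'\},\quad A=17P_{B'}+12(I-P_{B'}).
\]
These are non-orthogonal complements of $V$ in $H_0$ and of $V'$ in $H'$.
Since $1+17^2=290=2(1+12^2)$, for $v\in V$ and $v'\in V'$,
\begin{equation}\label{eq:dist}
\begin{aligned}
\dist(v,\cK)^2&=\tfrac1{290}\langle v,\Gamma v\rangle,&\qquad\Gamma&=P_B+290(I-P_B),\\
\dist(v',\cK')^2&=\tfrac1{290}\langle v',\Gamma'v'\rangle,&\Gamma'&=P_{B'}+2(I-P_{B'}).
\end{aligned}
\end{equation}
The smallest angles are therefore equal, and they are attained on $B$ and on $B'$.

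\paragraph{States.}
Let $d'=\dim V'$, $\sigma'=P_{V'}/d'$ and $\tau'=\Lambda\sigma'/\Tr\Lambda\sigma'$.
With $\lambda_{\min}$ the least eigenvalue of $\tau'$ on $V'$, set
\begin{equation}\label{eq:const}
\kappa=\frac{\lambda_{\min}}{580},\qquad\varepsilon=\frac{\kappa}{128\,d'},\qquad b=\frac{1-\varepsilon}{d'},\qquad\delta=2^{-N-3}\varepsilon^4 .
\end{equation}
Let $\sigma$ be the diagonal state on $V$ in which the register is maximally mixed and independent of the label, each active label has probability $\delta$, and the mark has the same law as under $\sigma'$.
Every idle label has positive probability, since $\delta<1/|\cG|$.
The grade has the same law under $\sigma$ and $\sigma'$.
Put $\tau=\Lambda\sigma/\Tr\Lambda\sigma$ and
\[
\rho=\varepsilon\tau+\varepsilon\delta P_{\cK}+(1-\varepsilon-2\varepsilon\delta)\,|f_*\rangle\langle f_*|,\qquad
\rho'=\varepsilon\tau'+bP_{\cK'} .
\]
All four states are rational, and $\rho$ and $\rho'$ are positive definite.

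\begin{proposition}[Quantum pairs]\label{prop:quantum}
Let $\bP=(\rho,\sigma)$ and $\bQ=(\rho',\sigma')$.
\begin{enumerate}[label=(\alph*)]
\item If $\bP^{\otimes n}\succeq\bQ^{\otimes n}$, then the instance resolves at length $n$.
\item If the instance resolves at length $n_0$, then $\bP^{\otimes n}\succeq\bQ^{\otimes n}$ for all $n\ge n_02^{n_0}$.
\item For every $n$, $\bP^{\otimes(n+1)}\succeq\bQ^{\otimes n}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:quantum}.
The difficulty in (b) is that the constants~\eqref{eq:const} are fixed before $n_0$ is known.
Identity~\eqref{eq:conv} gives an operation on $n_0$ registers that may enlarge the squared distances~\eqref{eq:dist} by a factor $2^{n_0}$.
Applying it to a randomly chosen block among $n$ registers dilutes that loss until the fixed constants absorb it.

\section{Relation to prior and concurrent work}\label{sec:prior}

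\subsection{Large-sample theorems and their boundary}

The two-state theorem is due to Mu, Pomatto, Strack and Tamuz~\cite{mpst}.
The many-state theorem with strict inequalities is due to Farooq, Fritz, Haapasalo and Tomamichel~\cite{ffht}, using the preordered semirings of~\cite{fritz}.
It has been extended to varying supports~\cite{verhagen} and to continuous sample spaces~\cite{haapasalo}, and there is an analogue for conditional majorization~\cite{rubboli}.
Conditional multivariate R\'enyi divergences are developed in~\cite{ducuara} and~\cite[Section~13]{log}, and the latter records their large-sample question as open.
For catalytic majorization of single probability vectors an exact criterion is known~\cite{klimesh,turgut}.
For quantum pairs with vanishing error allowed, the optimal conversion rate is a ratio of relative entropies~\cite{bst,wangwilde}.

The many-state conditions conjectured in~\cite{mpst} were shown to be insufficient in~\cite{log}.
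Liu~\cite{liu} then gave a pair that meets them and fails at every sample size, and left open the search for an additional condition that is necessary and sufficient.
Both examples use the equality case for a geometric mean of two likelihoods.
The necessity half of Proposition~\ref{prop:model} borrows that device.

\subsection{Undecidability and positivity}

Wolf, Cubitt and P\'erez-Garc\'ia~\cite{wolf} asked which problems of quantum information stay decidable when one quantifies over the number of copies or over a dimension.
For quantum correlations undecidability follows from~\cite{mip}.
Narendran~\cite{narendran} proved that linear equations over polynomials with nonnegative integer coefficients are undecidable, and the idea of reading exponents from the behavior of a polynomial at $1$ appears there.
Lohrey and Steinberg~\cite{lohrey} proved undecidability of subsemimodule membership, also with integer coefficients, and Boege, Hofer and Kahle~\cite{boege} encode Diophantine equations in ideals of finite colength.
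A single homogeneous linear equation over one-variable polynomials with nonnegative coefficients is decidable~\cite{dong}.
Theorem~\ref{thm:mixture} concerns real weights, which is what randomized processing supplies.

Lemma~\ref{lem:positive} is a case of Krivine's representation theorem~\cite{krivine}.
That a quantum channel can preserve a maximal $f$-divergence without being reversible was studied by Hiai and Mosonyi~\cite{hiai}, and the first tie in Section~\ref{ssec:quantum} is of this kind.
The quantum proof also uses the standard arguments behind shorted operators~\cite{anderson} and Douglas's factorization lemma~\cite{douglas}.

\subsection{The contribution of this paper}

The earlier counterexamples exclude one proposed criterion.
Theorem~\ref{thm:main} excludes every effective criterion in its three classes.
The new steps are the moment polytope that makes real weights sufficient, the reduction from a continuum of parameters to two hypotheses with side information, and the classical and quantum constructions that extend a single mixture identity to an exact simulation of a whole tensor power.

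\section{Discussion}\label{sec:discussion}

\subsection{Finitely many classical states}\label{ssec:finite}

With finitely many states, a product of likelihood vectors is an exponential function of the exponents.
The moment encoding then applies to exponential sums in place of polynomials.

\begin{proposition}[Finite-state experiments]\label{prop:finite}
Let $\Delta(m)=\sum_i\alpha_i\chi_i^m$ with $\alpha_i\in\Q$ and $\chi_i\in\Q_{>0}^k$.
One can compute two finite tuples $\bP,\bQ$ of positive rational probability vectors that satisfy (i)--(iii) of Theorem~\ref{thm:main} in the Blackwell order.
\end{proposition}

The proof is in Appendix~\ref{app:main}.
Squares of exponential sums are exponential sums, so an effective repair of the many-state conjecture of~\cite{mpst} would decide every purely exponential Diophantine equation with positive rational bases.
For comparison, the decision procedure of~\cite{karimov} for linear constraints on powers of two bases already relies on Baker's theorem.
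Whether the finite-state problem is undecidable is not settled here.

\subsection{Inputs and scope}

Apart from textbook facts, the proofs use only (B1)--(B4).
No large-sample theorem is needed.
The results concern exact simulation, and they make no claim about approximate or catalytic conversion.
The states $\sigma$ and $\sigma'$ are singular, so the case of four positive definite states is not covered.
The size bounds are very large and have not been optimized.

\section{Summary}\label{sec:summary}

Additive divergences settle the large-sample comparison of finitely many distributions when their inequalities are strict.
With a real parameter, with side information, or with two quantum states, a tie can hold an arbitrary Diophantine equation, and the comparison has no algorithm even when one extra sample is known to suffice.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Experiments}&\textbf{Dominance in large samples}&\textbf{Reference}\\
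\midrule
Two distributions&R\'enyi order, for generic bounded pairs&\cite{mpst}\\
Finitely many distributions&strict inequalities suffice&\cite{ffht}\\
&ties encode exponential equations&Proposition~\ref{prop:finite}\\
One-parameter polynomial models&undecidable&Theorem~\ref{thm:main}\\
Two distributions with side information&undecidable&Theorem~\ref{thm:main}\\
Two quantum states&undecidable&Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{center}

\appendix

\section{Proofs for Section~\ref{sec:mixture}}\label{app:mixture}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
(a) The part of $\sum_jc_jZ_j-1$ free of $x_0$ is $\sum_{j\ge1}Z_j-1$.
Pairing it with $\ell$ gives $\sum_{j\ge1}\langle Z_j,\ell\rangle=0$, so each $Z_j$ with $j\ge1$ is a constant $\lambda_j\ge0$.
Pairing it with $1$ gives $\sum_{j\ge1}\lambda_j=1$.
Hence $y=\sum_{j\ge1}\lambda_jy_j$ lies in $\Pi$.
The coefficient of $x_0$ gives $\langle Z_0,h\rangle=y(h)/C$ for all $h\in\cF$.
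Taking $h=\sum_ih_i$ shows $Z_0\ne0$, and taking $h=\Delta$ shows $\langle Z_0,\Delta\rangle\le0$.
So $\Delta(m)\le0$ for some exponent $m$ occurring in $Z_0$.

(b) The number $S=\sum_ih_i(m)$ is positive because $1\in\cF$.
The functional $h\mapsto h(m)/S$ lies in $\Pi$, so it is a convex combination $\sum_{j\ge1}\lambda_jy_j$.
Take $\lambda_0=1/(CS)$.
\end{proof}

\begin{lemma}\label{lem:positive}
Let $L\ge1$.
If $U\in\R+\theta^L\R[\theta]$ is positive on $[-1,1]$, then $U$ is a nonnegative combination of products of the polynomials $1\pm\theta^{L+i}$, $0\le i<L$.
\end{lemma}

\begin{proof}
The substitution $w_i\mapsto\theta^{L+i}$ maps $\R[w_0,\dots,w_{L-1}]$ onto $\R+\theta^L\R[\theta]$.
Let $g_1,\dots,g_J$ generate its kernel, and let $\widetilde U$ be a preimage of $U$.
A common zero of the $g_j$ in $[-1,1]^L$ defines a real homomorphism $\varphi$ on $\R+\theta^L\R[\theta]$ with $|\varphi(\theta^L)|\le1$.

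If $\varphi(\theta^L)=0$, then $\varphi(\theta^{L+i})^L=\varphi(\theta^L)^{L+i}=0$, so $\varphi$ is evaluation at $0$.
Otherwise put $\vartheta=\varphi(\theta^{L+1})/\varphi(\theta^L)$.
The relations $\theta^{L+i+1}\theta^L=\theta^{L+i}\theta^{L+1}$ give $\varphi(\theta^{L+i})=\vartheta^i\varphi(\theta^L)$ for all $i\ge0$, and $i=L$ gives $\varphi(\theta^L)=\vartheta^L$.
So $\varphi$ is evaluation at $\vartheta\in[-1,1]$.

Thus $\widetilde U>0$ at all common zeros in the cube.
By compactness $\widetilde U+C'\sum_jg_j^2$ is positive on the cube for large $C'$.
Apply (B4) and substitute.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
Let $D=\max(1,\deg\Delta)$, let the $h_i$ be the monomials of degree at most $D$, and let $\ell(m)=|m|$.
Choose $C$ with $|x_0Y^{(i)}|\le C/2$ on $[\frac12,\frac32]^{k+1}$ for all $i$, so that every $c_j$ in~\eqref{eq:cj} is at least $\frac12$ there.

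\emph{One variable.}
The derivatives of $G\in\R[x_1,\dots,x_k]$ at $(1,\dots,1)$ are its pairings with products of falling factorials.
So $G$ annihilates $\cF$ exactly when its derivatives of order at most $D$ vanish there.
With $\xi_i=x_i-1$, a polynomial $G$ of degree at most one in $x_0$ therefore satisfies $G\approx0$ exactly when it has no term $\xi_0^{\alpha_0}\xi^\alpha$ with $\alpha_0\in\{0,1\}$, $\alpha\in\N^k$ and $|\alpha|\le D$.

Put $K=(D+1)^k$ and $L=2K(D+1)$, and let $\widehat G\in\R[\theta]$ denote the result of substituting
\[
x_0=1+\tfrac12\theta,\qquad x_i=1+\tfrac12\theta^{\,2K+2(D+1)^{i-1}}\quad(1\le i\le k).
\]
The term $\xi_0^{\alpha_0}\xi^\alpha$ becomes a positive multiple of the power of $\theta$ with exponent
\[
\alpha_0+2K|\alpha|+2\sum_i\alpha_i(D+1)^{i-1}.
\]
For $|\alpha|>D$ this exponent is at least $L$.
For $|\alpha|\le D$ the sum over $i$ is less than $K$, so the exponents are less than $L$, and they are distinct by uniqueness of expansions in base $D+1$.
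Hence
\begin{equation}\label{eq:cong}
G\approx0\iff\widehat G\equiv0\pmod{\theta^L}.
\end{equation}

\emph{The instance.}
Let $\cA$ consist of $1$, the $\widehat x_i$ for $1\le i\le k$, and $1\pm\theta^{L+i}$ for $0\le i<L$.
Let $\cC$ consist of $\widehat c_j/\widehat c_j(0)$ and $(\widehat c_j+\theta^L)/\widehat c_j(0)$ for all $j\ge0$.
Since $L$ is even, this is an instance, and it is computable from $\Delta$.

\emph{Necessity.}
Reducing~\eqref{eq:mixture} modulo $\theta^L$ gives $\sum_j\widehat c_j\widehat Z_j\equiv1$ for some $Z_j\in\R[x_1,\dots,x_k]$ with nonnegative coefficients.
By~\eqref{eq:cong} and Lemma~\ref{lem:moment}(a), $\Delta$ is solvable.

\emph{Sufficiency.}
Suppose $\Delta(m)\le0$, and let $\mathcal W$ be the cone generated by the words of all lengths.
With the weights of Lemma~\ref{lem:moment}(b), put $Z=\lambda_0\widehat x^{\,m}\widehat c_0+\sum_{j\ge1}\lambda_j\widehat c_j$.
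Then $Z\equiv1\pmod{\theta^L}$ and $Z>0$ on $[-1,1]$.
Both $Z$ and $Z+\theta^L$ lie in $\mathcal W$, because $\sum_{j\ge1}\lambda_j=1$.

Write $\overline Z=Z+\frac12\theta^L=1+\theta^LA$.
For a polynomial $U_1$ put
\[
U=1-\theta^LA+\theta^{2L}U_1,\qquad R=A^2-\overline ZU_1,\qquad\text{so that}\qquad\overline ZU+\theta^{2L}R=1 .
\]
By the Weierstrass theorem, $U_1$ can approximate $A^2/\overline Z$ uniformly on $[-1,1]$.
Then $R$ is uniformly small and $U$ is uniformly close to $1/\overline Z>0$.
So $U_1$ can be chosen to make both $U_\pm=\frac12U\pm\theta^LR$ positive on $[-1,1]$.
By Lemma~\ref{lem:positive}, both are nonnegative combinations of products of members of $\cA$.
Therefore
\[
1=ZU_-+(Z+\theta^L)U_+\in\mathcal W .
\]
Padding the words with factors $1$ gives them a common length.
\end{proof}

\section{Proofs for Sections~\ref{ssec:model} and~\ref{ssec:cond}}\label{app:classical}

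Outcomes of a model are called letters, and outcomes of its tensor powers are called strings.

\begin{proof}[Proof of Proposition~\ref{prop:model}]
The functions $e$, $r$ and $f/s$ take values in $(\frac12,1]$, so all letters are positive.
Both lists sum to $e+\epsilon s=1$.

\emph{Necessity.}
For a positive function $u$ put $\varrho(u)=u(0)/\sqrt{u(-1)u(1)}$.
This is multiplicative, with $\varrho(s)=2$ and $\varrho(\mu)=1$.
It equals $1$ on $\cA$ and $\cC$, and it is less than $2$ on $e$, $r$ and $f/s$.
So $\varrho=4$ on the source letters coming from~\eqref{eq:face}, and $\varrho<4$ on all other source letters.

Consider the linear functional $\varphi(u)=2u(-1)+\frac12u(1)-2\cdot4^{-n}u(0)$.
The likelihood $p$ of a source string of length $n$ satisfies
\[
2p(-1)+\tfrac12p(1)\ \ge\ 2\sqrt{p(-1)p(1)}\ \ge\ 2\cdot4^{-n}p(0).
\]
Hence $\varphi(p)\ge0$, with equality exactly when $p(1)=4p(-1)$ and every letter comes from~\eqref{eq:face}.
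For a string of such letters containing the power $\mu^d$ one has $p(1)/p(-1)=4^d$.
Equality thus forces $d=1$, that is, $p=\eta^ns^{2n}\mu\,w$ for a word $w$ of length $n$.

The target has a string with likelihood $(\epsilon\eta)^ns^{2n}\mu$, on which $\varphi$ vanishes.
Under dominance this likelihood is a nonnegative combination of source likelihoods, each of which must have $\varphi=0$.
Dividing by $(\epsilon\eta)^ns^{2n}\mu$ gives~\eqref{eq:mixture} as an identity in $t$, and hence in $\theta$.

\emph{Sufficiency.}
Let the number $n'$ of source copies be $n+1$, or let it be $n$ and assume that the instance resolves at length $n$.
Call the source letter $\epsilon s$ and the target letters other than $e$ \emph{light}.
The remaining source letters sum to $e$.
The \emph{light set} of a string is the set of positions among the first $n$ that carry a light letter.

First let $J$ be a set of positions with $1\le|J|\le n/2$, and give each $i\in J$ its own partner in $\{1,\dots,n\}\setminus J$.
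On a source string with light set $J$, output $e$ outside $J$.
At $i\in J$ output $\epsilon\eta s^2$ if the partner shows $\eta es$, output $\epsilon\eta s^2\mu$ if it shows $\eta es\mu$, and output $\epsilon f$ otherwise.
The identities
\[
\epsilon s\cdot\eta es=\epsilon\eta s^2\cdot e,\qquad
\epsilon s\cdot\eta es\mu=\epsilon\eta s^2\mu\cdot e,\qquad
\epsilon s\,(e-\eta es-\eta es\mu)=\epsilon f\cdot e
\]
show that every target string with light set $J$ receives exactly its likelihood.

Next let $y$ be a target string with more than $n/2$ light letters.
Then $q_y=\gamma u$, where $\gamma\le\epsilon^{n/2}$ is a constant and $u$ is a product of $n$ factors from $\{e,f,s^2,s^2\mu\}$.
In each of the following cases $u$ is a convex combination of products of $n'$ members of $\cL$.
Let $d$ be the number of factors $s^2\mu$, and pad with $1\in\cL$ where needed.
\begin{itemize}[leftmargin=*]
\item If $d=0$, all factors already lie in $\cL$.
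\item If $d\ge2$, write $d$ as a sum of twos and threes, and use $(s^2\mu)^2=(s^2\mu^2)s^2$ and $(s^2\mu)^3=(s^2\mu^3)(s^2)^2$.
\item If $d=1$ and some factor $v$ is $e$ or $f$, use $(s^2\mu)v=s^2(v\mu)$.
\item Otherwise $u=s^{2n}\mu$. For $n'=n+1$ write it as $(s^2)^n\cdot\mu$. For $n'=n$ multiply~\eqref{eq:mixture} by $s^{2n}\mu$.
\end{itemize}
So $q_y=\sum_{x\in\cL^{n'}}T(y|x)p_x$ with $T(y|x)\ge0$ and
\[
\sum_xT(y|x)\le\epsilon^{n/2}\eta^{-n'}\le\epsilon^{n/2}\eta^{-2n}=4^{-n}.
\]
There are at most $4^n$ such $y$, so these assignments use each source string with total probability at most $1$.
The strings in $\cL^{n'}$ have empty light set and were not used before.

Finally send all unassigned probability to $(e,\dots,e)$.
Every other target string has its exact likelihood and the total is $1$, so this one does too.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cond}]
Run $n$ copies of the construction with an arbitrary binomial parameter $z\in(0,1)$.
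Let $G$ be the string of side information and $S=X_1+\dots+X_n$.
The probability of an outcome depends on $z$ only through the factor $z^S(1-z)^{nN-S}$.
So the law of $(X_1,\dots,X_n)$ given $(G,S)$ does not depend on $z$, and $\Pr(G=g,S=j)=B_n(g|j)\,b_{nN,j}(z)$ with $B_n$ independent of $z$.
Summing over $j$ gives the likelihood of $g$ in $\bP^{\otimes n}$ at $t=(2z-1)^2$.
Define $H$, $Y_i$, $S'$ and $B'_n$ in the same way for $\bQ$.
By linear independence of the $b_{nN,j}$, a stochastic matrix $T$ maps $\bP^{\otimes n}$ to $\bQ^{\otimes n}$ if and only if
\begin{equation}\label{eq:total}
\sum_gT(h|g)B_n(g|j)=B'_n(h|j)\qquad\text{for all }h,j.
\end{equation}

If~\eqref{eq:total} holds, apply $T$ to $G$.
The output and $S$ then have the law of $(H,S')$ under both hypotheses.
Drawing $(Y_1,\dots,Y_n)$ from its conditional law given these two values yields~\eqref{eq:cond}.

Conversely suppose $T$ and $K$ satisfy~\eqref{eq:cond} for $n$ copies.
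The likelihood ratio between the two hypotheses is $2^{2S-nN}$ for the full source outcome and $2^{2S'-nN}$ for the full target outcome, and $S$ and $S'$ have the same law.
Lemma~\ref{lem:rigid} gives $S'=S$ almost surely.
Computing the law of $(H,S')$ under the first hypothesis gives~\eqref{eq:total}.

For the last claim, regard the target as $\bQ^{\otimes n}$ times the one-outcome model.
The forward argument does not need identical factors.
Apply it with $n+1$ factors and discard $Y_{n+1}$.
\end{proof}

\section{Proofs for Section~\ref{ssec:quantum}}\label{app:quantum}

Let $\cK_n\subset H_0^{\otimes n}$ be the span of the product vectors with at least one factor in $\cK$, and define $\cK'_n\subset H'^{\otimes n}$ likewise.
These are complements of $V^{\otimes n}$ and $V'^{\otimes n}$.
The orthogonal complement of $\cK_n$ in $H_0^{\otimes n}$ is the $n$-th tensor power of that of $\cK$ in $H_0$, and similarly for $\cK'_n$.
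So~\eqref{eq:dist} gives, for $v\in V^{\otimes n}$ and $v'\in V'^{\otimes n}$,
\begin{equation}\label{eq:distn}
\dist(v,\cK_n)^2=290^{-n}\langle v,\Gamma^{\otimes n}v\rangle,\qquad
\dist(v',\cK'_n)^2=290^{-n}\langle v',\Gamma'^{\otimes n}v'\rangle .
\end{equation}
Put
\[
R=\rho^{\otimes n}-\varepsilon^n\tau^{\otimes n},\qquad R'=\rho'^{\otimes n}-\varepsilon^n\tau'^{\otimes n}.
\]
Expanding the tensor powers shows that $R,R'\ge0$, that the support of $R$ contains $\cK_n$, and that the support of $R'$ is $\cK'_n$.
For a string $g\in\cG^n$ write $\beta_g=\bigotimes_i(|g_i\rangle\otimes\psi_{g_i})$.

\subsection{Necessity}

\begin{proof}[Proof of Proposition~\ref{prop:quantum}(a)]
Let $\Phi$ be the channel and $U:H^{\otimes n}\to H'^{\otimes n}\otimes E$ a Stinespring isometry.
Since $\Phi(\sigma^{\otimes n})=\sigma'^{\otimes n}$, $U$ maps $V^{\otimes n}$ into $V'^{\otimes n}\otimes E$.
The Hermitian operator
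\[
X=\varepsilon^n\big(\tau'^{\otimes n}-\Phi(\tau^{\otimes n})\big)=\Phi(R)-R'
\]
is therefore supported on $V'^{\otimes n}$, and it has trace zero.
If $\Omega$ is the oblique projection onto $V'^{\otimes n}$ along $\cK'_n$, then $X=\Omega X\Omega^*=\Omega\,\Phi(R)\,\Omega^*\ge0$.
So $X=0$.
This gives $\Phi(\tau^{\otimes n})=\tau'^{\otimes n}$ and $\Phi(R)=R'$, and the latter gives $U\cK_n\subset\cK'_n\otimes E$.

The stochastic matrix $\langle\omega'|\Phi(|\omega\rangle\langle\omega|)|\omega'\rangle$ between the standard bases of $V^{\otimes n}$ and $V'^{\otimes n}$ maps the diagonals of $\sigma^{\otimes n},\tau^{\otimes n}$ to those of $\sigma'^{\otimes n},\tau'^{\otimes n}$.
On both sides the likelihood ratio is $\Lambda/(\Tr\Lambda\sigma)^n$, and it has the same law.
By Lemma~\ref{lem:rigid}, $U$ preserves grades on $V^{\otimes n}$.

Take $v=(|1\rangle\otimes\psi_1)\otimes(|0\rangle\otimes\psi_1)^{\otimes(n-1)}\in B^{\otimes n}$.
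Since $U$ is an isometry, $\dist(Uv,\cK'_n\otimes E)\le\dist(v,\cK_n)$.
By~\eqref{eq:distn} this says $\langle Uv,(\Gamma'^{\otimes n}\otimes I)Uv\rangle\le1$.
The least eigenvalue of $\Gamma'^{\otimes n}$ is $1$, with eigenspace $B'^{\otimes n}$.
Hence $Uv=\sum_{g\in\cG^n}\beta_g\otimes\xi_g$ for some $\xi_g\in E$.

Distinct label strings lie in orthogonal subspaces that are invariant under $\Lambda$.
So the law of the grade in $Uv$ is the mixture of its laws in the $\beta_g$, with weights $\|\xi_g\|^2$.
It equals the law in $v$, where the mark is $1$ and the level has law $p_1^{*n}$.
Only strings of total mark $1$ occur, and these have one label in $\cC$ and the others in $\cA$.
This is~\eqref{eq:conv}.
\end{proof}

\subsection{Sufficiency}

\begin{lemma}[Extension across an angle]\label{lem:extend}
Let a Hilbert space be the direct sum, not necessarily orthogonal, of subspaces $V_1$ and $K_1$.
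Let $U:V_1\to H_2\otimes E$ be an isometry and $K_2\subset H_2$ a nonzero subspace, with $\dist(Uv,K_2\otimes E)\le\dist(v,K_1)$ for all $v\in V_1$.
After enlarging $E$, $U$ extends to an isometry of $V_1+K_1$ that maps $K_1$ into $K_2\otimes E$.
\end{lemma}

\begin{proof}
Let $P_1$ and $P_2$ project orthogonally onto $K_1$ and $K_2\otimes E$.
The hypothesis says $\|P_1v\|\le\|P_2Uv\|$, so there is a contraction $C:K_2\otimes E\to K_1$ with $CP_2Uv=P_1v$.
Let $W$ be an isometry from $K_1$ into $K_2\otimes E_2$, where $E_2$ is a new space orthogonal to $E$.
For $k\in K_1$ put $Uk=C^*k+W(I-CC^*)^{1/2}k$.
This is isometric on $K_1$, and $\langle Uv,Uk\rangle=\langle CP_2Uv,k\rangle=\langle v,k\rangle$ for $v\in V_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quantum}(b)]
The space $H$ is the orthogonal sum of $\CC f_*$ and six blocks, one for each source label.
The block of label $h$ is $|h\rangle\otimes\mathcal R$, enlarged by $\CC f_h$ when $h$ is active.
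The operators $\rho,\sigma,\tau,P_{\cK}$ are block diagonal.
The channel begins by measuring the block at every position.

An outcome without $f_*$ is a string $h$ of labels.
Its block is the direct sum of $V_h\cong\mathcal R^{\otimes n}$ and $\cK_h$, its intersections with $V^{\otimes n}$ and $\cK_n$.
Write $\sigma_h,\tau_h,R_h$ for the unnormalized blocks of $\sigma^{\otimes n},\tau^{\otimes n},R$.
Then $R_h\ge0$ is supported on $\cK_h$.
Put $\Psi=|\psi_1\rangle\langle\psi_1|$ and $\Psi^\perp=I-\Psi$.
For $v\in V_h$,
\[
\dist(v,\cK_h)^2=290^{-n}\langle v,\Gamma_hv\rangle,
\]
where $\Gamma_h$ has the factor $\Psi+290\Psi^\perp$ at each active position and the factor $290I$ at each idle position.
Call $h$ \emph{dense} if more than $n/4$ of its labels are active, and \emph{sparse} otherwise.

\emph{Step 1: dense strings.}
For dense $h$ there is a grade-preserving channel $\Phi_h$ from $V_h$ to $V'^{\otimes n}$ whose adjoint satisfies
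\begin{equation}\label{eq:angle}
\Phi_h^*(\Gamma'^{\otimes n})\le\Gamma_h .
\end{equation}
To construct it, let $d\le3n$ be the total mark of $h$.

If $d\ne1$, then $d$ is a sum of $n$ numbers from $\{0,2,3\}$.
Keep the registers and attach the copies of the polynomial $1$ with those marks as labels.
The left side of~\eqref{eq:angle} is then $(\Psi+2\Psi^\perp)^{\otimes n}$.

If $d=1$ and some position is idle, keep the registers, attach a label from $\cC$ at that position, and attach $1\in\cA$ elsewhere.
That position contributes a factor at most $2I$, and the others contribute $\Psi+2\Psi^\perp$.

The \emph{critical} case is $d=1$ with all positions active.
By~\eqref{eq:conv} there are weights $\lambda_g$ on the strings $g\in\cG^{n_0}$ of total mark $1$ such that the level has the same law in $\psi_1^{\otimes n_0}$ and in
\[
\phi=\sum_g\sqrt{\lambda_g}\,\beta_g\otimes|g\rangle\in V'^{\otimes n_0}\otimes E .
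\]
Working one level at a time, and enlarging $E$, choose an isometry $W:\mathcal R^{\otimes n_0}\to V'^{\otimes n_0}\otimes E$ that sends level $j$ to grade $(j,1)$ and sends $\psi_1^{\otimes n_0}$ to $\phi$.
The operator $\Gamma'^{\otimes n_0}\otimes I$ fixes $\phi$ and has norm at most $2^{n_0}$, so
\[
W^*(\Gamma'^{\otimes n_0}\otimes I)W\le\Psi^{\otimes n_0}+2^{n_0}(I-\Psi^{\otimes n_0}).
\]
Let $\Phi_h$ apply $W$ to a uniformly random set of $n_0$ positions, attach $1\in\cA$ to the other registers, and discard $E$.

Each choice of the set bounds the left side of~\eqref{eq:angle} by an operator that is scalar on the range of every tensor product of factors $\Psi$ and $\Psi^\perp$.
Consider such a product with $i$ factors $\Psi^\perp$.
The random set meets those $i$ positions with probability at most $n_0i/n$.
Since $n\ge n_02^{n_0}$, the average of the scalars is at most
\[
2^i\Big(1+\frac{2^{n_0}n_0\,i}{n}\Big)\le2^i(1+i)\le290^i .
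\]
The last number is the value of $\Gamma_h$ on that range, which proves~\eqref{eq:angle}.

\emph{Step 2: sparse strings.}
The operator $X=\sum_{h\text{ dense}}\Phi_h(\sigma_h)$ is positive and commutes with $\Lambda$.
A label is active with probability $2\delta\le\varepsilon^4$ under $\sigma$, so
\[
\Tr X\le2^n(\varepsilon^4)^{n/4}=(2\varepsilon)^n\le d'^{-n}.
\]
Hence $\sigma'^{\otimes n}-X\ge0$.
The trace of its block of grade $\gamma$ is the probability under $\sigma^{\otimes n}$ that the string is sparse and the grade is $\gamma$.
Let $\omega_\gamma$ be this block normalized, or any state of grade $\gamma$ if the block vanishes.
For sparse $h$, let $\Phi_h$ measure the grade $\gamma$ and prepare $\omega_\gamma$.
Then
\begin{equation}\label{eq:diag}
\sum_h\Phi_h(\sigma_h)=\sigma'^{\otimes n},\qquad\sum_h\Phi_h(\tau_h)=\tau'^{\otimes n},
\end{equation}
where the second identity follows from the first because every $\Phi_h$ preserves grades.

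\emph{Step 3: extension to whole blocks.}
For $J\subset\{1,\dots,n\}$ let $E_J$ be the tensor product with factors $P_{\cK'}$ on $J$ and $I-P_{\cK'}$ off $J$.
These projections are mutually orthogonal and sum to $I$, and $\cK'_n$ is the range of $\sum_{J\ne\emptyset}E_J$.
Let $\cK'_+$ be the range of $\sum_{|J|\ge n/2}E_J$.

For dense $h$, \eqref{eq:distn} and~\eqref{eq:angle} show that a Stinespring isometry of $\Phi_h$ meets the hypothesis of Lemma~\ref{lem:extend} with $K_1=\cK_h$ and $K_2=\cK'_n$.

For sparse $h$, a unit vector $v\in V_h$ has $\dist(v,\cK_h)^2\ge290^{-n/4}$.
By~\eqref{eq:dist}, a unit vector $v'\in V'^{\otimes n}\otimes E$ has $\langle v',(E_J\otimes I)v'\rangle\le145^{-(n-|J|)}$.
Summing over $|J|<n/2$ gives
\[
\dist(v',\cK'_+\otimes E)^2\le2^n145^{-n/2}\le290^{-n/4}.
\]
So the lemma applies with $K_2=\cK'_+$.

Extend each $\Phi_h$ to its whole block in this way.
Then $\Phi_h(R_h)$ is supported on $\cK'_n$ for dense $h$ and on $\cK'_+$ for sparse $h$.

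\emph{Step 4: completing $\rho'$.}
By~\eqref{eq:dist}, $\|P_{\cK'}P_{V'}\|^2=289/290$.
Since $V'+\cK'=H'$, it follows that $P_{V'}+P_{\cK'}\ge(1-\|P_{\cK'}P_{V'}\|)I\ge I/580$.
With $b\ge\varepsilon$ this gives $\rho'\ge\kappa\varepsilon I$.
For nonempty $J$, keeping only the terms of $R'$ that have the factor $bP_{\cK'}$ throughout $J$ gives
\[
R'\ \ge\ (bP_{\cK'})^{\otimes J}\otimes\rho'^{\otimes J^c}\ \ge\ b^{|J|}(\kappa\varepsilon)^{n-|J|}E_J .
\]
Averaging over $J$ yields
\begin{equation}\label{eq:lower}
R'\ge(\kappa\varepsilon/2)^nP_{\cK'_n},\qquad R'\ge\big(\sqrt{\kappa\varepsilon b}/2\big)^nP_{\cK'_+}.
\end{equation}

Under $\rho$ the idle blocks have total weight at most $\varepsilon$.
On the active part of $V$ one has $\Lambda\le3\cdot2^N$, and $\Tr\Lambda\sigma\ge1$, so the active blocks have total weight at most $\varepsilon\delta(6\cdot2^N+2)\le\varepsilon^5$.
Using $8\varepsilon\le\kappa$ and $64\varepsilon\le\kappa b$,
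\[
\sum_{h\text{ dense}}\Tr R_h\le(2\varepsilon^2)^n\le(\kappa\varepsilon/4)^n,\qquad
\sum_{h\text{ sparse}}\Tr R_h\le(2\varepsilon)^n\le\big(\sqrt{\kappa\varepsilon b}/4\big)^n .
\]
A positive operator is at most its trace times the projection onto its support.
So by~\eqref{eq:lower} the dense and the sparse parts of $\sum_h\Phi_h(R_h)$ are each at most $R'/2$.

The operator $R'-\sum_h\Phi_h(R_h)$ is therefore positive.
Its trace is the probability under $\rho^{\otimes n}$ that some position shows $f_*$, because $\Tr R=\Tr R'$.
On that event let the channel prepare this operator, normalized.
The event has probability zero under $\sigma^{\otimes n}$.
By~\eqref{eq:diag}, the channel maps $\sigma^{\otimes n}$ to $\sigma'^{\otimes n}$ and $\rho^{\otimes n}$ to $\varepsilon^n\tau'^{\otimes n}+R'=\rho'^{\otimes n}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quantum}(c)]
Let $\bQ^\circ$ be built like $\bQ$, with $\psi_c$ replaced by $\psi_1$ for every label $c\in\cC$.
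This changes $B'$ and $\cK'$, and it leaves $V'$, $\sigma'$, $\tau'$, the constants~\eqref{eq:const} and the form of~\eqref{eq:dist} unchanged.
Repeat the proof of (b) with $n+1$ source copies and the target $\bQ^{\otimes n}\otimes\bQ^\circ$.
The resolution of the instance and the lower bound on $n$ were used only in the critical case.
In that case now keep all registers, attach a label from $\cC$ at the last position, and attach $1\in\cA$ elsewhere.
The left side of~\eqref{eq:angle} becomes $(\Psi+2\Psi^\perp)^{\otimes(n+1)}$, so~\eqref{eq:angle} holds.
All other estimates hold factor by factor.
Discard the last system.
\end{proof}

\section{Proofs for Sections~\ref{sec:main} and~\ref{sec:discussion}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute the instance of Theorem~\ref{thm:mixture}.
Statements (i)--(iii) follow from Proposition~\ref{prop:model} for polynomial models, from Propositions~\ref{prop:model} and~\ref{prop:cond} for conditional pairs, and from Proposition~\ref{prop:quantum} for quantum pairs.
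Every choice is effective: the condition on $\eta$ is decidable by (B2), and the least admissible $N$ and the four-square representations are found by terminating searches.

For the size bound fix $k$ and $D$.
The polytope $\Pi$ is a simplex cut by a half-space, so it has at most $M^2$ vertices.
By~\eqref{eq:cj}, each $c_j$ with $j\ge1$ is a convex combination of $M$ polynomials that do not depend on $\Delta$.
So the instance has bounded cardinality, and its members lie in a compact set of polynomials of bounded degree that are positive on $[-\frac12,\frac12]$.
Consequently $\eta$ takes finitely many values, and the letters of the two models lie in a compact set of polynomials of bounded degree that are positive on $[-1,1]$.
Positivity of the coefficients in (B3) is an open condition that persists as $N$ grows.
By compactness $N$ is bounded in Sections~\ref{ssec:cond} and~\ref{ssec:quantum}.
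\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:undec}]
For fixed $n$, dominance is a first-order statement about the real field with rational data, with channels described by their Choi matrices.
It is decidable by (B2).
The set of sample sizes with dominance is closed under addition, so it contains all large integers exactly when it contains two consecutive ones.
Both problems are therefore recursively enumerable.
Apply (B1) to the halting set, and apply Theorem~\ref{thm:main} to $\Delta=F(m_0,\cdot)^2$.
The number of variables and the degree are bounded independently of $m_0$, which proves (a).

A computable bound would reduce dominance for some $n$ to finitely many decidable questions, which proves (b).

ZFC proves every true instance of dominance at a fixed $n$.
If it is consistent, it thus proves failure at every $n$ only when that is true.
If it did so in all true cases, a simultaneous search for such a proof and for a good $n$ would contradict (a).
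\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:div}]
By (i), $(n+1)D(\bP)\ge nD(\bQ)$ for all $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let $\mathcal X$ consist of the bases $\chi_i$ together with $(1,\dots,1)$ and $(2,\dots,2)$.
Apply Lemma~\ref{lem:moment} to the linearly independent functions $m\mapsto\chi^m$, $\chi\in\mathcal X$, with $\ell(m)=2^{|m|}-1$.
Pairing a polynomial with $\chi^m$ evaluates it at $\chi$, so $\approx$ is equality of functions on $\{1,2\}\times\mathcal X$.
Choose $C$ so that every $c_j$ is positive on this set.

Let the states be the points of $\{1,2\}\times\mathcal X$ and three further states $-1,0,1$.
On the three further states evaluate every polynomial in $x_0,\dots,x_k$ at $(1,\dots,1)$, and give $s$ and $\mu$ their values from Section~\ref{ssec:model}.
On the other states put $s=\mu=1$.
Take $\cA=(1,x_1,\dots,x_k)$ and $\cC=(c_j/c_j(1,\dots,1))_{j\ge0}$, and define $\bP$ and $\bQ$ as in Section~\ref{ssec:model}.

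The proof of Proposition~\ref{prop:model} used only the positivity and boundedness of these functions, the bounds on $s$ and $\mu$, and the values at $-1,0,1$.
It gives (i), and it shows that $\bP^{\otimes n}\succeq\bQ^{\otimes n}$ exactly when~\eqref{eq:mixture} holds at every state with words of length $n$.
By Lemma~\ref{lem:moment} this happens for some $n$, and then for all larger $n$, exactly when $\Delta$ is solvable.
\end{proof}

\end{document}
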